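# Learning Pareto Fronts in Their Intrinsic Dimension and Application to Parameter Synthesis of STL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the cost of learning a Pareto front depends on the size of the front. A closed, upward-closed subset of $[0,1]^n$ is accessible through membership queries and must be approximated from inside and outside, leaving undecided a volume of at most $\delta$. For fixed $n$, the worst case takes about $\delta^{1-n}$ queries. We give a deterministic bisection algorithm that needs only $\tilde O(\delta^{-m})$ queries and boxes when the front has dimension $m\ge1$, in the sense that $O(\epsilon^{-m})$ cubes of side $\epsilon$ cover it. The number of objectives then affects only constants and logarithmic factors. For fronts of $k$ points, the same algorithm needs $\tilde O(k^p+\delta^{-q})$ queries for all $p,q>0$ with $p(q+1)\ge n$. The exponent $m$ is optimal for integers $1\le m<n$, and the condition $p(q+1)\ge n$ is necessary for integers $p\ge1$, $q\ge2$. As an application, the validity domain of a fixed Signal Temporal Logic (STL) formula with monotone magnitude parameters and constant time bounds, over a fixed piecewise-linear signal, is learned with $\tilde O(1/\delta)$ monitor calls.

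## 1 Introduction

A *multi-criteria optimization* problem assigns to every solution a vector of $n$ costs, which we normalize to lie in $X=[0,1]^n$. The cost vectors that can be attained or beaten form an upward-closed set $\overline X$, whose minimal points are the *Pareto front*. Often this set is known only through a solver that decides whether $x\in\overline X$. The same situation arises in *parametric identification*, where $x$ holds the parameters of a temporal formula and the solver is a monitor. Bakhirkin, Basset, Maler and Requeno [2] proposed to learn $\overline X$ by classifying boxes as feasible or infeasible until the undecided volume falls below a threshold $\delta$.

The obstacle is the number of objectives. The bound in [2] is a power of $1/\delta$ whose exponent is exponential in $n$, and every method needs order $\delta^{1-n}$ queries on some inputs. Those inputs have fronts that fill a hypersurface, whereas many fronts are much smaller. A problem with $m$ decision variables and Lipschitz objectives has a front of dimension at most $m$. The tightest parameters of the formula $\exists t\,\bigwedge_i s_i(t)\le x_i$ lie on the curve traced by the signal $s$.

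It is not obvious that a small front helps. The boundary of $\overline X$ is still a hypersurface, and the learner must establish that the region below it contains no feasible point. A front of $k$ points can leave an infeasible region with order $k^{\lfloor n/2\rfloor}$ maximal corners, even when the points lie on a few segments.

In this paper we show that, for the volume criterion of [2], a small front changes the exponent. We replace the search along the diagonal of a box by a search along its edges. The resulting algorithm uses no information about the front and has the following guarantees for closed $\overline X$. Throughout, $n$ is fixed and $\tilde O$ hides a constant and a power of $\log(1/\delta)$, both depending on $n$.

- If the front meets $O(\epsilon^{-m})$ grid cubes of side $\epsilon$, where $m\ge1$, then $\tilde O(\delta^{-m})$ queries suffice (Theorem 1).
- If the front has $k$ points, then $\tilde O(k^p+\delta^{-q})$ queries suffice for all $p,q>0$ with $p(q+1)\ge n$ (Theorem 2). For $k\le1/\delta$, the exponent of $1/\delta$ is below $\sqrt n$.
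- The first exponent is optimal for integers $1\le m<n$. For integers $p\ge1$ and $q\ge2$, the second bound is unattainable when $p(q+1)<n$. Both statements hold even for randomized learners (Theorem 3).

For example, with $12$ objectives and $k=1/\delta$ the complexity is $k^3$ up to logarithms, where the classical bounds give $k^6$ and $k^{11}$. The upper bounds rest on an entropy estimate for the boxes that the algorithm can create (Section 5). Section 7 applies them to STL.

## 2 Related Work

The approximation of Pareto fronts by feasibility queries was studied in [13] for a distance criterion and in [14,2] for volume. Binary search on every line of a grid gives $\tilde O(\delta^{1-n})$ queries. Worst-case rates for real-valued monotone functions deteriorate with $n$ in the same way [17]. Instance-dependent bounds for functions of one variable appear in [9].

The closest earlier bounds in terms of the size of the front concern exact enumeration. The region not dominated by $k$ points has $O(k^{\lfloor n/2\rfloor})$ maximal corners, and this order is attained [4,11,12]. On a grid, Ehlers' algorithm [7] spends one query per corner and logarithmically many per Pareto point. On a grid of mesh $\delta/n$, this yields $\tilde O(k^{\lfloor n/2\rfloor})$ queries for a finite front and $\tilde O(\delta^{-m\lfloor n/2\rfloor})$ for a front of dimension $m$. For STL [15], validity domains can also be computed symbolically from the formula and the signal [1,3]. Our algorithm uses only the verdicts of a monitor.

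Several of our tools have precedents. Splitting along a variable on which the function is seen to depend is the principle of top-down decision-tree construction [5]. Counting objects whose coordinates are each forced by a few others is the idea of the Satisfiability Coding Lemma [18], and the Boolean counterpart of our Corollary 1 is studied in [16]. Lemma 3 is Fujishige's lexicographically optimal base [8]. The greedy step in Lemma 4 adapts the standard argument for locally recoverable codes [10]. Lemma 5 is a storage–bandwidth trade-off of the kind studied for regenerating codes [6,19]; we prove the form we need and claim no novelty for it as an information inequality.

## 3 Preliminaries

### 3.1 Notation

Fix $n\ge2$ and order $X=[0,1]^n$ componentwise. A *monotone partition* $M=(\underline X,\overline X)$ consists of an upward-closed set $\overline X$ and its complement. The oracle evaluates the indicator function $f$ of $\overline X$. For $0<\delta\le1/2$, a *$\delta$-approximation* of $M$ is a pair of measurable sets with

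$$\underline Y\subseteq\underline X,\qquad \overline Y\subseteq\overline X,\qquad \mathrm{Vol}\big(X\setminus(\underline Y\cup\overline Y)\big)\le\delta .$$

Logarithms are in base 2, and $y^+=\max(y,0)$.

A *dyadic interval* is a closed interval obtained from $[0,1]$ by repeated halving. We encode it by the binary word of the halves chosen, so that the dyadic intervals containing it correspond to prefixes of its word. A *dyadic box* $Q=Q_1\times\dots\times Q_n$ is a product of such intervals. If their words have lengths $\tau_1,\dots,\tau_n$, then $Q$ has *shape* $\tau$, *depth* $T=\sum_j\tau_j$ and volume $2^{-T}$.

### 3.2 The size of a front

**Definition 1 (Thin Sets).** *For $A\subseteq X$, let $N_A(u)$ be the number of dyadic cubes of side $2^{-u}$ that meet $A$. For $C\ge1$, the set $A$ is $(m,C)$-thin if $N_A(u)\le C2^{mu}$ for every integer $u\ge0$.*

Every subset of $X$ is $(n,1)$-thin. A subset of a Lipschitz image of $[0,1]^m$ is $(m,C)$-thin, with $C$ depending on $n$, $m$ and the Lipschitz constant. A set of $k$ points has $N_A(u)\le2^nk$.

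**Definition 2 (Generated Partitions).** *An orthant with apex $a\in X$ is a set $\{x\in X: x_j\bowtie_j a_j\text{ for all }j\}$, where each $\bowtie_j$ is one of $<,\le,\ge,>$. Its orientation is the set of $j$ for which $\bowtie_j$ is $\ge$ or $>$. A piece over $A$ is any union of orthants that have a common orientation and apexes in $A$. The partition $M$ is $\ell$-generated by a nonempty set $A$ if $\overline X$ is a Boolean combination of $\ell$ pieces over $A$.*

If $\overline X$ is closed and nonempty, each of its points lies above a minimal one, so $M$ is 1-generated by its Pareto front. This is the main case. The general definition also covers unions and intersections of several such sets, which we need in Section 7.

## 4 Learning the Pareto Front by Edge Bisection

An edge of a box is *crossing* if $f$ takes different values at its endpoints. Suppose that the minimal corner of a box is infeasible and its maximal corner is feasible. Then every increasing path of edges between these corners contains a crossing edge, which Algorithm 1 finds.

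**Algorithm 1** Search along edges: $\mathit{edge}(Q)$

> **Input:** A box $Q$ with corners $\underline x\le\overline x$ such that $f(\underline x)=0$ and $f(\overline x)=1$.
>
> 1. For $0\le j\le n$, let $c^j=(\overline x_1,\dots,\overline x_j,\underline x_{j+1},\dots,\underline x_n)$.
> 2. By binary search, find and return the index $i$ with $f(c^{i-1})=0$ and $f(c^i)=1$.

**Algorithm 2** Approximating a monotone partition

> **Input:** The oracle $f$ and an error bound $\delta$.
>
> 1. Set $L=\{X\}$ and $\underline Y=\overline Y=\emptyset$.
> 2. While $\mathrm{Vol}(L)>\delta$, set $L'=\emptyset$, process every box $Q\in L$ as follows, and then set $L=L'$:
>    - if the minimal corner of $Q$ is feasible, add $Q$ to $\overline Y$;
>    - if the maximal corner of $Q$ is infeasible, add $Q$ to $\underline Y$;
>    - otherwise, halve side $\mathit{edge}(Q)$ of $Q$ and put both halves in $L'$.
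> 3. Return $(\underline Y,\overline Y)$.

By monotonicity, the output is a $\delta$-approximation, and its boxes have disjoint interiors. Number the rounds from $0$, and let $L_T$ be the list at the start of round $T$. It consists of dyadic boxes of depth $T$, so the round is executed only if

$$|L_T|>\delta\,2^T. \tag{1}$$

Each box costs at most $2+\lceil\log n\rceil$ queries. Hence the numbers of queries, boxes and arithmetic operations are all $O(\sum_T|L_T|)$, where the sum ranges over the executed rounds. We call this sum the *cost*.

**Example 1.** Let $\overline X=\{x:x_1+x_2\ge1\}$, whose front is a segment. The basic diagonal algorithm of [2], with exact line search, cuts a cube centred on the hyperplane at its centre. It thereby lists $2^{n-1}$ smaller cubes centred on the hyperplane. After $u$ generations these cubes number $2^{(n-1)u}$ and have total volume $2^{-u}$. Each stays undecided until it is processed, so half of them must be processed if $2^{-u}\ge2\delta$. That algorithm therefore takes $\Omega(\delta^{1-n})$ steps. Theorem 1 gives $\tilde O(1/\delta)$ for Algorithm 2, on this front and on every front contained in a Lipschitz curve.

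The analysis uses just one property of the boxes created.

**Definition 3 (Justified Boxes).** *A dyadic box $Q$ of shape $\tau$ is justified if, for every $i$ with $\tau_i\ge1$, some dyadic box $Q'\supseteq Q$ has a crossing edge in direction $i$ and an $i$-th side twice as long as $Q_i$.*

Every box in $L_T$ is justified: take for $Q'$ its last ancestor whose $i$-th side was halved.

## 5 Counting the Justified Boxes

A box of depth $T$ is described by $T$ bits. We show that in a justified box the bits of each coordinate can be recovered from some bits of the other coordinates, and that the bits used locate a point of $A$. When $A$ is small, this forces the description to be highly redundant.

### 5.1 Moving a crossing edge to the front

Given a direction $i$, write $(z,\alpha)$ for the point with $i$-th coordinate $\alpha$ and remaining coordinates $z_j$, $j\ne i$.

**Lemma 1.** *Let $M$ be $\ell$-generated by $A$. Let $Q'$ be a dyadic box with a crossing edge in direction $i$, and write $Q'_i=[\alpha,\beta]$. Then there are*

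- *a dyadic box $R\supseteq Q'$ that meets $A$ and has $R_i=Q'_i$,*
- *for each $j\ne i$, a number $z_j$ that is an endpoint or the midpoint of $R_j$, and*
- *one of the $\ell$ pieces, $G$,*

*such that exactly one of $(z,\alpha)$ and $(z,\beta)$ belongs to $G$.*

*Proof.* Some piece $G$ contains exactly one endpoint of the crossing edge. The rest of the argument concerns only $G$. Reflections $x_j\mapsto1-x_j$ preserve dyadic boxes, so we may assume that all orthants of $G$ use only $\ge$ and $>$. The endpoints are then $(y,\alpha)\notin G$ and $(y,\beta)\in G$.

Choose an orthant $O\subseteq G$ with apex $a\in A$ that contains $(y,\beta)$. It misses $(y,\alpha)$, so $\alpha\le a_i\le\beta$. For each $j$, let $R_j$ be the smallest dyadic interval containing both $Q'_j$ and $a_j$. Then $a\in R$ and $R_i=Q'_i$.

Let $j\neq i$. If $R_j=Q'_j$, put $z_j=y_j$. Otherwise, the half of $R_j$ that contains $Q'_j$ misses $a_j$ and contains $y_j\ge a_j$. It is therefore the upper half, and the midpoint $z_j$ of $R_j$ satisfies $a_j<z_j\le y_j$. With these choices $(z,\beta)\in O$. Since $G$ is upward-closed and $(z,\alpha)\le(y,\alpha)$, we have $(z,\alpha)\notin G$. ∎

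The bits of a box of shape $\tau$ are indexed by the *positions*

$$E=\{(j,v):1\le j\le n,\ 1\le v\le\tau_j\}.$$

The *column* $E_j$ consists of the positions with first entry $j$, and $E^{\le u}$ consists of those with $v\le u$. A *prefix set* is a subset of $E$ that meets each column in an initial segment. Prefix sets are closed under union and intersection.

Given a nonempty class $\mathcal C$ of boxes of shape $\tau$, draw one of them uniformly at random. Let $h(S)$ be the Shannon entropy of its bits at the positions $S\subseteq E$. The function $h$ is nondecreasing and submodular, adding a position increases it by at most 1, and $h(E)=\log|\mathcal C|$.

**Lemma 2.** *Let $M$ be $\ell$-generated by $A$. The justified boxes of depth $T$ can be divided into at most*

$$\Gamma(T)=(2\ell)^n(3T+3)^{n^2}$$

*classes, each of a single shape. For each class there are prefix sets $S_i\supseteq E_i$, $1\le i\le n$, such that*

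*(a) within the class, the bits at $E_i$ are a function of the bits at $S_i\setminus E_i$;*

*(b) $h(S_i\cap E^{\le u})\le\log N_A(u)$ for every integer $u\ge0$.*

*Proof.* For a justified box $Q$ and each $i$ with $\tau_i\ge1$, apply Lemma 1 to the box $Q'$ of Definition 3. Record the piece $G$, the last bit of $Q_i$, and, for every $j\ne i$, the length of $R_j$ and which of its three marked points is $z_j$. There are at most $2\ell(3T+3)^{n-1}$ records for each $i$, and at most $(T+1)^n$ shapes. Group the boxes by shape and records.

Fix a class. If $\tau_i=0$, put $S_i=\emptyset$. Otherwise, let $S_i$ consist of $E_i$ and the positions that encode the intervals $R_j$, $j\ne i$.

The bits at $S_i\setminus E_i$ determine these intervals and hence $z$. The indicator of $G$ is monotone along the line $\alpha\mapsto(z,\alpha)$. Thus at most one dyadic interval of length $2^{1-\tau_i}$ has exactly one of its two endpoints in $G$ along this line. This determines $Q'_i$, and the recorded bit determines $Q_i$, proving (a).

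Apart from that constant bit, the bits at $S_i\cap E^{\le u}$ encode the box obtained by truncating each word of $R$ to at most $u$ letters. This box meets $A$ and is a union of dyadic cubes of side $2^{-u}$. Distinct boxes of the same shape share no such cube. Hence the bits take at most $N_A(u)$ values, proving (b). ∎

For the rest of this section, fix one class $\mathcal C$. Property (a) implies that for every $V\subseteq E$,

$$h(V\cup S_i)-h(V)\le|S_i\setminus V|-|E_i\setminus V|. \tag{2}$$

### 5.2 Distributing the entropy over the bits

For a function $r$ on $E$, write $r(S)=\sum_{e\in S}r(e)$.

**Lemma 3.** *There is a function $r:E\to[0,1]$ such that*

*(i) $r(S)\le h(S)$ for every prefix set $S$;*

*(ii) for every $\lambda$, the set $P_\lambda=\{e:r(e)\le\lambda\}$ is a prefix set with $r(P_\lambda)=h(P_\lambda)$.*

*In particular, $r(E)=\log|\mathcal C|$.*

*Proof.* Start with $V_0=\emptyset$. While $V_{l-1}\ne E$, choose a prefix set $V_l\supsetneq V_{l-1}$ that minimizes

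$$\rho_l=\frac{h(V_l)-h(V_{l-1})}{|V_l\setminus V_{l-1}|}\in[0,1],$$

and put $r=\rho_l$ on $V_l\setminus V_{l-1}$. We have $\rho_l\le\rho_{l+1}$, since otherwise $V_{l+1}$ would have been a better choice than $V_l$. Hence every $P_\lambda$ is one of the $V_l$, and (ii) follows by telescoping.

For a prefix set $S$, submodularity and the minimality of $\rho_l$ give

$$h(S\cap V_l)-h(S\cap V_{l-1})\ \ge\ h\big((S\cap V_l)\cup V_{l-1}\big)-h(V_{l-1})\ \ge\ \rho_l\,|S\cap(V_l\setminus V_{l-1})|.$$

Summing over $l$ gives (i). ∎

### 5.3 Thin fronts

**Lemma 4.** *If $A$ is $(m,C)$-thin and $m\ge1$, then*

$$\log|\mathcal C|\le\frac{m}{m+1}\,T+\frac nm\log C .$$

*Proof.* Put $\rho=m/(m+1)$ and $P=P_\rho$. We first reveal the bits at $P$, which cost at most $\rho$ each. The credit gained in column $j$ is measured by

$$g_j=\sum_{e\in P\cap E_j}\Big(1-\frac{r(e)}\rho\Big),\qquad g=\sum_jg_j .$$

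Then $0\le g_j\le|P\cap E_j|$ and $h(P)=\rho(|P|-g)$. Since $r>\rho$ outside $P$ and $r\ge0$ everywhere,

$$r(B)\ge\rho\,(|B|-g_j)^+\qquad\text{for every }B\subseteq E_j. \tag{3}$$

We reveal the remaining bits greedily. Start with $V=P$ and write $v_j=|V\cap E_j|$. While $V\ne E$, choose a column $i$ with the largest number $w=\tau_i-v_i$ of unrevealed positions, and replace $V$ by the prefix set $V\cup S_i$. Each step completes a column, so there are at most $n$ steps. Let $W$ be the sum of their values $w$. By (2),

$$h(E)\le h(P)+T-|P|-W. \tag{4}$$

To bound $W$ from below, consider the potential

$$\Phi(V)=\sum_j(\tau_j-v_j-g_j)^+ .$$

Consider a step that chooses $i$, and put $d_j=|S_i\cap E_j|$. The $j$-th term of $\Phi$ drops by at most $(d_j-v_j)^+\le(d_j-g_j)^+$. It also drops by at most its current value, which is at most $(w-g_j)^+$ by the choice of $i$. Using (3), Lemma 3(i) and Lemma 2(b), we obtain

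$$\rho\big(\Phi(V)-\Phi(V\cup S_i)\big)\le\sum_j\rho\,\big(\min(d_j,w)-g_j\big)^+\le r(S_i\cap E^{\le w})\le mw+\log C .$$

Now $\Phi(P)\ge T-|P|-g$ and $\Phi(E)=0$. Summing over the steps gives

$$W\ge\frac{T-|P|-g}{m+1}-\frac nm\log C .$$

Substituting into (4) yields

$$h(E)\le\rho T-\frac{m-1}{m+1}\,g+\frac nm\log C,$$

and the claim follows because $m\ge1$. ∎

### 5.4 Finite fronts

**Lemma 5.** *If $|A|\le k$ and $K=n+\log k$, then for every $\theta\in[0,1]$,*

$$\log|\mathcal C|\le\theta^2nK+(1-\theta)^2T .$$

*Proof.* Fix $i$. Lemma 2(b) with $u=T$ gives $r(S_i)\le h(S_i)\le K$. For $0\le\lambda<1$, Lemma 3 and (2) give

$$r(S_i\setminus P_\lambda)\le h(S_i\cup P_\lambda)-h(P_\lambda)\le|S_i\setminus P_\lambda|-|E_i\setminus P_\lambda|.$$

Equivalently,

$$\big|\{e\in E_i:r(e)>\lambda\}\big|\ \le\sum_{e\in S_i,\ r(e)>\lambda}\big(1-r(e)\big).$$

Multiply by $(1-\lambda)^{-2}$ and integrate over $[0,1)$. On the right, a position contributes $r(e)$ if $r(e)<1$ and nothing otherwise. The integral is finite, so $r<1$ on $E_i$, and

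$$\sum_{e\in E_i}\frac{r(e)}{1-r(e)}\le r(S_i)\le K .$$

For $0\le y<1$ we have

$$\theta^2\frac y{1-y}+(1-\theta)^2-y=\frac{(1-\theta-y)^2}{1-y}\ge0 .$$

Hence $r(E_i)\le\theta^2K+(1-\theta)^2\tau_i$. Sum over $i$. ∎

## 6 Computational Cost and Convergence

### 6.1 Upper bounds

**Theorem 1.** *Let $m\ge1$ be real, and let $M$ be $\ell$-generated by an $(m,C)$-thin set. Algorithm 2 returns a $\delta$-approximation at cost*

$$O\big(\delta^{-m}\log^{\,n^2(m+1)+1}(1/\delta)\big),$$

*with a constant depending only on $n,m,C,\ell$. In particular, this holds if $\overline X$ is closed and its Pareto front is $(m,C)$-thin.*

*Proof.* Put $B(T)=\Gamma(T)C^{n/m}$, a polynomial of degree $n^2$. By Lemmas 2 and 4,

$$|L_T|\le B(T)\,2^{mT/(m+1)}.$$

If round $T$ is executed, then (1) gives $2^{T/(m+1)}<B(T)/\delta$. Thus the algorithm stops after $O(\log(1/\delta))$ rounds. Using (1) again,

$$|L_T|^{m+1}\le B(T)^{m+1}2^{mT}\le B(T)^{m+1}\big(|L_T|/\delta\big)^m,$$

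so $|L_T|\le B(T)^{m+1}\delta^{-m}$. Sum over the executed rounds. ∎

**Theorem 2.** *Let $\overline X$ be closed with at most $k$ Pareto points, and let $p,q>0$ be reals with $p(q+1)\ge n$. Algorithm 2 has cost $\tilde O(k^p+\delta^{-q})$. The hidden constant and power of $\log(1/\delta)$ depend only on $n$ and $q$.*

*Proof.* We may assume $\overline X\neq\emptyset$. The front is $(n,1)$-thin, so the previous proof bounds the number of rounds by $O(\log(1/\delta))$, independently of $k$.

Put $Z=\max(k^p,\delta^{-q})$, $\theta=1/(q+1)$ and $\gamma=(2q+1)/(q+1)^2$. Then $k^n\le Z^{q+1}$, and (1) gives $2^T\le|L_T|Z^{1/q}$ in every executed round. By Lemmas 2 and 5,

$$|L_T|\le2^{n^2}\Gamma(T)\,Z^{1/(q+1)}\big(|L_T|Z^{1/q}\big)^{q^2/(q+1)^2}=2^{n^2}\Gamma(T)\,Z^\gamma|L_T|^{1-\gamma}.$$

Hence $|L_T|\le(2^{n^2}\Gamma(T))^{1/\gamma}Z$. Sum over the executed rounds. ∎

If $k\le\delta^{-\alpha}$ for a fixed $\alpha>0$, choose $q>0$ with $q(q+1)=\alpha n$ and put $p=q/\alpha$. The cost is then $\tilde O(\delta^{-q})$, where $q<\sqrt{\alpha n}$.

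The same count bounds the number of corners that exact enumeration methods [7,12] must visit when the objectives take few values.

**Corollary 1.** *Let $k,t\ge2$, and let $U\subseteq\{0,\dots,t-1\}^n$ be upward-closed with at most $k$ minimal points. The number of maximal points of its complement is*

$$O\Big((\log t)^{n^2}\ 2^{\,n\,\frac{\log k\,\log t}{\log k+\log t}}\Big).$$

*Proof.* Let $\sigma=\lceil\log t\rceil$. Take the minimal points of $U$ together with $t$ times each unit vector, scale them by $2^{-\sigma}$, and let $\overline X$ be their upward closure. If $b$ is maximal outside $U$, the cube of side $2^{-\sigma}$ with minimal corner $2^{-\sigma}b$ has a crossing edge in every direction. Its lower subcube of half the side is therefore justified, with depth $n(\sigma+1)$. Apply Lemmas 2 and 5 with $k+n$ points and $\theta=\log t/(\log k+\log t)$. ∎

### 6.2 Lower bounds

A *learner* for a family of partitions may be randomized and may know the family. On each member, it must return a $\delta$-approximation with probability at least $2/3$. We count its queries in the worst case.

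Consider a grid $\Omega=\prod_j\{0,\dots,t_j-1\}$. Divide $X$ into $|\Omega|$ cells of equal volume, assigning $x$ to the grid point with coordinates $\min(\lfloor t_jx_j\rfloor,t_j-1)$. An upward-closed set $U\subseteq\Omega$ defines a partition $M(U)$ whose feasible set is the union of the cells of $U$. This set is closed, and its Pareto points are the rescaled minimal points of $U$. Let $\kappa$ be their number, and let $\nu$ be the number of maximal points of $\Omega\setminus U$.

**Lemma 6.** *Suppose $\delta\le\nu/(10|\Omega|)$. Consider the family consisting of $M(U)$ and all $M(U\cup\{b\})$ with $b$ maximal in $\Omega\setminus U$. Its members have at most $\kappa+1$ Pareto points, and every learner for it needs more than $\nu/10$ queries.*

*Proof.* The first assertion is immediate. Suppose that $\nu/10$ queries suffice, and fix random choices for which the learner succeeds on $M(U)$. The cell of a maximal point $b$ is entirely undecided unless it meets $\underline Y$. Hence $\underline Y$ meets at least $9\nu/10$ of these cells, and at least $8\nu/10$ of those contain no query. For each such $b$, the run on $M(U\cup\{b\})$ is identical and its output is wrong. Averaging over $b$ and the random choices, some member of the family causes failure with probability at least $\frac23\cdot\frac8{10}>\frac13$. ∎

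For $d\ge2$, let

$$H(d,t)=\{x\in\{0,\dots,t-1\}^d:x_1+\dots+x_d\ge t\}.$$

Its minimal points have sum $t$, and the maximal points of its complement have sum $t-1$. Therefore

$$\kappa\le t^{d-1},\qquad\nu=\binom{t+d-2}{d-1}=\Theta(t^{d-1}),\qquad|\Omega|/\nu=\Theta(t).$$

Define the *sum* $U\oplus U'=\{(x,x'):x\in U\text{ or }x'\in U'\}$. Under this operation $\kappa$ is subadditive, while $\nu$ and $|\Omega|$ multiply. A grid with fewer than $n$ coordinates is padded with coordinates having $t_j=1$.

**Theorem 3.** *The following lower bounds hold for partitions with closed $\overline X$. In each of them, $m,p,q$ are positive integers.*

*(a) If $m<n$, there is a constant $C$ such that learning $(m,C)$-thin fronts requires $\Omega(\delta^{-m})$ queries.*

*(b) If $p(q+1)\le n$, learning fronts of at most $k$ points requires $\Omega(\min(k^p,\delta^{-q}))$ queries.*

*(c) If $q\ge2$ and $p(q+1)<n$, there are $\eta>0$ and a sequence of pairs $(k,\delta)$ with $\delta\to0$ along which learning fronts of at most $k$ points requires $\Omega((k^p+\delta^{-q})^{1+\eta})$ queries.*

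*Proof.* (a) Apply Lemma 6 to $H(m+1,t)$, with $t$ a small constant times $1/\delta$. Every front in the family is contained in a fixed $m$-dimensional simplex together with one extra point. These fronts are thin with a constant independent of $t$.

(b) The sum of $p$ copies of $H(q+1,t)$ has $\kappa\le pt^q$, $\nu=\Theta(t^{pq})$ and $|\Omega|/\nu=\Theta(t^p)$. Apply Lemma 6 with $t$ a small constant times $\min(k^{1/q},\delta^{-1/p})$.

(c) Let $v$ be a large integer, and put $t=v^{2q}$ and $Z=t^{q+1}v$. In dimension $q+2\ge4$, subdivide each cell of the grid $\{0,\dots,t-1\}^{q+2}$ into $v$ parts along each of its first four coordinates. A point of the refined grid is a pair $(c,e)$ of a coarse point and an offset $e\in\{0,\dots,v-1\}^4$. Let $U_0$ contain $(c,e)$ if

$$\sum_jc_j\ge t,\qquad\text{or}\qquad\sum_jc_j=t-1\ \text{ and }\ e\in H(2,v)\oplus H(2,v).$$

Increasing a point either increases its coarse sum, or keeps $c$ and increases $e$. Thus $U_0$ is upward-closed.

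A minimal point of $U_0$ has coarse sum $t$ and offset zero, or coarse sum $t-1$ and a minimal feasible offset. Hence $\kappa=O(Z)$. Every point with coarse sum $t-1$ and one of the $v^2$ maximal infeasible offsets is maximal outside $U_0$. Hence $\nu=\Omega(Zv)$ and $|\Omega|/\nu=O(tv^2)=O(Z^{1/q})$.

Take the sum of $U_0$ and $p-1$ copies of $H(q+1,\lceil Z^{1/q}\rceil)$. It uses $p(q+1)+1\le n$ coordinates and has

$$\kappa=O(Z),\qquad\nu=\Omega(Z^pv),\qquad|\Omega|/\nu=O(Z^{p/q}).$$

Lemma 6 applies with $k=\Theta(Z)$ and $1/\delta=\Theta(Z^{p/q})$. Then $k^p+\delta^{-q}=\Theta(Z^p)$, and $v$ is a fixed positive power of $Z$. ∎

By (b), Theorem 2 is tight up to logarithms when $n=p(q+1)$ and $k^p=\delta^{-q}$ for positive integers $p,q$. By (c), for integers $p\ge1$ and $q\ge2$, a bound of $\tilde O(k^p+\delta^{-q})$ is achievable if and only if $n\le p(q+1)$.

**Example 2.** The volume criterion is essential in Theorem 1. The sum of $\lfloor n/2\rfloor$ copies of $H(2,t)$ has its front on $\lfloor n/2\rfloor$ segments. Suppose that $\underline Y$ had to contain every point at sup-distance at least $\epsilon=1/(2t)$ from $\overline X$. It would then meet all $t^{\lfloor n/2\rfloor}$ maximal infeasible cells, and the proof of Lemma 6 would give $\Omega(\epsilon^{-\lfloor n/2\rfloor})$ queries.

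## 7 Application to Parameter Synthesis of STL

Consider a parametric STL formula $\varphi$ [1], evaluated at time $0$ on a signal with bounded time domain $[0,D]$. Its parameters form a vector $x\in X$. An atom compares a signal component with a threshold. Thresholds and endpoints of temporal intervals are affine functions of at most one parameter each. A parameter that occurs in an interval is a *timing parameter*, and the others are *magnitude parameters*.

As in [2], we assume fixed polarities, normalized so that increasing any single occurrence of a parameter can only weaken the formula. The validity domain $\overline X$ is then upward-closed, and a membership query is one call to a monitor.

**Theorem 4.** *Under these assumptions, Algorithm 2 computes a $\delta$-approximation of the validity domain with the following numbers of monitor calls.*

*(a) If the signal is piecewise linear with finitely many pieces and $\varphi$ has $c$ timing parameters, the number is $\tilde O(\delta^{-c-1})$. Arbitrary nesting and Until are allowed. The constant depends on $\varphi$ and the signal.*

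*(b) If the signal is $\Lambda$-Lipschitz and $\varphi$ is a Boolean combination of formulas $\mathrm F_I\psi$ and $\mathrm G_I\psi$ with non-temporal $\psi$, the number is $\tilde O(1/\delta)$. The constant depends only on $\varphi$, $\Lambda$ and $D$.*

*Proof.* (a) Call a *term* either a time variable or an affine function of at most one parameter. On a linear piece of the signal, an atom is a comparison of two terms. The semantics of $\varphi$ is therefore built, using Boolean operations and time quantifiers, from inequalities

$$\sigma-\sigma'\bowtie\omega,$$

where $\sigma,\sigma'$ are terms and $\omega$ is affine in the timing parameters. Fourier–Motzkin elimination of a time variable compares its lower bounds $\sigma+\omega$ with its upper bounds $\sigma'+\omega'$, so it preserves this form. Thus $\overline X$ is a Boolean combination of finitely many half-spaces, each involving at most $c+2$ coordinates.

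After reflections, such a half-space has the form

$$G=\Big\{x\in X:\sum_{j\in J}\gamma_jx_j\bowtie\gamma\Big\},$$

with $|J|\le c+2$, all $\gamma_j>0$, and $\bowtie$ equal to $\ge$ or $>$. If $\mathbf 0\in G$, then $G=X$ is a single orthant. Otherwise, for $x\in G$ put $\lambda=\gamma/\sum_{j\in J}\gamma_jx_j\in[0,1]$. Define $a_j=\lambda x_j$ for $j\in J$ and $a_j=0$ elsewhere. Take the upward orthant with apex $a$ that is strict exactly for those $j\in J$ with $a_j<x_j$. It contains $x$ and is contained in $G$. All these apexes lie in a simplex of dimension at most $c+1$. Hence $M$ is generated by a subset of a finite union of such simplices, and Theorem 1 applies with $m=c+1$.

(b) Using $\mathrm G_I\psi=\neg\mathrm F_I\neg\psi$ and disjunctive normal form, write $\varphi$ as a Boolean combination of formulas $\mathrm F_I\chi$, where $\chi$ is a conjunction of atoms. Their number depends only on $\varphi$.

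For a fixed time $t$, the condition "$t\in I$ and $\chi$ holds at $t$" consists of a parameter-free condition and inequalities $x_j\bowtie\xi(t)$ with Lipschitz functions $\xi$. By polarity, all inequalities on a given parameter point in the same direction. Combine them by a maximum or minimum, and clip the resulting bound to $[0,1]$. The valuations satisfying the condition then form either the empty set or an orthant. Its orientation does not depend on $t$, and its apex lies on a Lipschitz curve parametrized by $t$. Each $\mathrm F_I\chi$ thus defines a piece over such a curve, whose length is bounded in terms of $\varphi$, $\Lambda$ and $D$. Theorem 1 applies with $m=1$. ∎

## 8 Conclusions

We have shown that, for a fixed number of objectives and the volume criterion, a Pareto front of dimension $m\ge1$ can be learned with $\tilde O(\delta^{-m})$ queries, and that this exponent is optimal for integers $m<n$. For finite fronts, the relation $p(q+1)=n$ governs the trade-off between the number of points and the accuracy. One algorithm attains both bounds, and it treats its boxes independently, without propagating dominance between them.

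The results are asymptotic. Our powers of $\log(1/\delta)$ are at least quadratic in $n$, and we make no claim about performance at practical accuracies. Open questions include the correct logarithmic factors, the exact exponents for non-integer $m$, $p$ and $q$, and an extension of Theorem 4(b) to nested temporal operators.
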